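# ESTIMATION OF THE LIMIT OF THE EMPIRIC PROCESS FROM ONE SEQUENCE OF INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $X_1,X_2,\dots$ be independent with distribution functions $F_1,F_2,\dots$, and let $\bar F_n=n^{-1}\sum_1^nF_i$. Rechtschaffen [11] gave conditions under which their empirical and empiric (quantile) processes converge to a Gaussian process $Z$ dominated by the Brownian Bridge. Kolmogorov's band is then conservative, by an amount that depends on the covariance $h$ of $Z$. Can $h$ be learned from the data, when each $F_i$ is observed once and no two are assumed to be alike?

The answer is decided by the speed at which $\bar F_n$ converges. Suppose that the limit $F$ of $\bar F_n$ is continuous and that the limiting covariance $h$ exists, both being unknown. Let $a_n\geqq1$ be any given numbers.

If it is known only that $n\sup|\bar F_n-F|=O(a_n)$, then $h$ has a consistent estimator *if and only if simple random walk is almost surely not $O(a_n)$* (Theorem 1.2). In particular, the rate $\sup|\bar F_n-F|=o((\log\log n/n)^{1/2})$ suffices, and $o$ cannot be replaced by $O$. Under the assumptions of [11], with $h\neq0$, this gives asymptotically exact bands (Theorem 1.3).

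If for each $m\leqq n$ both the average distribution function and the average covariance of the first $m$ variables are within $a_m/m$ of their limits, we determine the minimax risk up to absolute constants, for every sequence $a$ (Theorem 1.1). For $a_m=m^\gamma$ its order is $n^{-(1-2\gamma)/3}$ when $0\leqq\gamma<\frac12$, and $\log\log\log n/\log\log n$ when $\gamma=\frac12$.

## 1. Theoretical preliminaries.

We write $\|\cdot\|$ for the supremum norm and $C,c$ for positive absolute constants. Let $b_{n,i}(t)=P[\bar F_n(X_i)\leqq t]$, and let $h_n$ be the symmetric function equal to $n^{-1}\sum_1^nb_{n,i}(s)(1-b_{n,i}(t))$ for $s\leqq t$. The hypotheses of [11] are as follows.

ASSUMPTION A. The limit $h=\lim h_n$ exists. The $X_i$ are either continuous, or discrete without common atoms and with a bounded ratio between the largest and smallest jumps of $\bar F_n$.

ASSUMPTION B. There is a distribution function $F$ with $n^{1/2}\|\bar F_n-F\|\to0$, and the $F(X_i)$ are almost surely distinct points of $(0,1)$.

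Let $\hat F_n$ be the empirical distribution function. The empiric process is $L_n^*(t)=n^{1/2}(F_n^*(t)-t)$, where $F_n^*$ is the polygon through $(0,0)$, the points $(i/(n+1),F(X_{(i)}))$, and $(1,1)$. Under A and B ([11], Theorems 1.4 and 1.5; see [12] for triangular arrays),

$$n^{1/2}\|\hat F_n-F\|\to_{\mathscr D}\|Z\|,\qquad \|L_n^*\|\to_{\mathscr D}\|Z\|,\qquad P[\|Z\|\leqq z]\geqq P[\|W^0\|\leqq z],\tag{1}$$

where $W^0$ is the Brownian Bridge.

The closest work on our question is that of Einmahl and He [6]. They estimate the reduced variance at a fixed quantile when the data fall into known groups of identically distributed variables, and they note the lack of a general method. Batch means [4] and the block bootstrap apply when the heterogeneity of the means is small [7] or almost periodic [13]. Under Assumption B itself, batch means over dyadic blocks are enough for consistency, and a test could also be calibrated by sign changes as in [3]. At the rate $O(n^{-1/2})$, however, we shall see that estimators of bounded degree retain a bias.

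Kotekal [8] showed, by cumulants and moment matching, that the common variance of $k$ normal variables with bounded means has minimax rate $\log\log k/\log k$. Our rate for $\gamma=\frac12$ is his with $k=\log n$, and our lower bound also matches moments. Here the prior must obey constraints on all partial sums at once, while remaining hidden from an observer of all $n$ variables. The use of Hermite polynomials to estimate a variance goes back at least to Lindsay [9].

We need three lemmas. In the first, which is standard, $\chi_i(x)=1\{X_i\leqq x\}-F_i(x)$ and the $\varepsilon_i$ are independent fair signs.

LEMMA 1.1. *For finitely many vectors $v_i$ in a normed space,*

$$E\sup_x\Big\|\sum\chi_i(x)v_i\Big\|\leqq4E\Big\|\sum\varepsilon_iv_i\Big\|,\qquad E\sup_x\Big\|\sum\varepsilon_iF_i(x)v_i\Big\|\leqq2E\Big\|\sum\varepsilon_iv_i\Big\|.$$

PROOF. Condition on the $X_i$ and put them in increasing order. Lévy's inequality ([5], Chapter 1) gives $E\sup_x\|\sum\varepsilon_i1\{X_i\leqq x\}v_i\|\leqq2E\|\sum\varepsilon_iv_i\|$. The first claim follows by symmetrization and the second by Jensen's inequality.

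The other two lemmas concern the cube $\{-1,1\}^L$. Densities and the norms $\|\cdot\|_q$ refer to its uniform measure, and $S_m=\xi_1+\cdots+\xi_m$. For $0\leqq\rho\leqq1$ let

$$T_\rho f(\zeta)=E\Big[f(\xi)\prod_i(1+\rho\xi_i\zeta_i)\Big].$$

This operator is positive, factors over disjoint sets of coordinates, and multiplies multilinear terms of degree $d$ by $\rho^d$. Bonami's inequality states that $\|f\|_4\leqq3^{d/2}\|f\|_2$ if $f$ has degree at most $d$ ([10], Chapter 9). With Hölder's inequality it gives $\|f\|_2\leqq3^d\|f\|_1$. The next proof combines this with duality, in the spirit of [1].

LEMMA 1.2. *For all integers $L,p\geqq1$ there is an even density $\phi\leqq2$ which vanishes unless $\max_mS_m^2\leqq16pL$, and for which $\phi-1$ has no terms of degree $\leqq2p$. In particular $\|T_\rho\phi\|_2^2\leqq1+\rho^{4p}$.*

PROOF. The set $\Omega=\{\max S_m^2>16pL\}$ has measure at most $2e^{-8p}$, by Hoeffding's maximal inequality. If $f$ has degree at most $2p$, then

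$$E|f|1_\Omega\leqq2^{1/2}e^{-4p}9^p\|f\|_1\leqq\tfrac12\|f\|_1,$$

so $E|f|1_\Omega\leqq E|f|1_{\Omega^c}$. By the Hahn–Banach theorem in $L^1(\Omega^c)$ there is a function $u$, with $|u|\leqq1$, such that $Efu1_{\Omega^c}=Ef1_\Omega$ for all such $f$. Take for $\phi$ the even part of $(1+u)1_{\Omega^c}$. The last assertion follows from $|\phi-1|\leqq1$.

LEMMA 1.3. *For each $K$ there is a $K'$ with the following property. Let $L\geqq2$ and $s$ be even, with $|s|\leqq\min(L,KL^{1/2})$. Then there is a density*

$$\psi_s=1+(s/L)S_L+\lambda_s$$

*which vanishes unless $S_L=s$ and $\max|S_m|\leqq K'L^{1/2}$. Here $\lambda_s$ has only terms of degree $\geqq2$, and $\|T_\rho\lambda_s\|_2\leqq K'\rho^2$ for $\rho\leqq\frac12$.*

PROOF. Let $\psi$ be the density of the uniform law on $\{S_L=s\}$, and put $D_m=S_m-ms/L$. Under $\psi$, the sequence $D_m/(L-m)$ is a martingale and $ED_{L/2}^2\leqq L/2$. Doob's inequality and time reversal give $P[\max|D_m|>3L^{1/2}]\leqq4/9$.

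Obtain $\psi_s$ by conditioning on the event $\max D_m-\min D_m\leqq6L^{1/2}$. Then $\psi_s\leqq2\psi$. The event is invariant under cyclic shifts, so each coordinate has mean $s/L$. This gives the stated form and support.

Next, $\|T_{1/2}\psi\|_2^2=E[\psi T_{1/4}\psi]=\pi'/\pi$. Here $\pi$ is the uniform measure of $\{S_L=s\}$, and $\pi'$ is the probability that a point of this set stays in it when its coordinates are flipped independently with probability $3/8$. Stirling's formula gives $\pi\geqq c(K)L^{-1/2}$. It also gives $\pi'\leqq CL^{-1/2}$, since the number of flips among coordinates of the majority sign is binomial with at least $L/2$ trials. Finally,

$$\|T_\rho\lambda_s\|_2\leqq4\rho^2\|T_{1/2}\psi_s\|_2\leqq8\rho^2\|T_{1/2}\psi\|_2.$$

## 2. Notation.

For a finite set $I$ of indices, $\hat F_I$ is the empirical distribution function of $\{X_i:i\in I\}$, and

(N1) $$F_I=\frac1{|I|}\sum_{i\in I}F_i,\qquad H_I(x,y)=\frac1{|I|}\sum_{i\in I}E\chi_i(x)\chi_i(y).$$

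We write $H_n$ when $I=\{1,\dots,n\}$. Let $\mathscr H$ be the set of covariance functions on $[0,1]^2$ which vanish on the boundary and are 1-Lipschitz in each variable. It is compact and has diameter at most 1. Put $(h\circ F)(x,y)=h(F(x),F(y))$. The sequence $\{X_i\}$ is called *regular* if, for some continuous distribution function $F$ and some $h\in\mathscr H$,

(N2) $$\|\bar F_n-F\|\to0,\qquad\|H_n-h\circ F\|\to0.$$

Assumptions A and B imply (N2), with the same $F$ and $h$. Indeed, the jumps of $\bar F_n$ are at most $1/n$, so $F$ is continuous. Both $h_n$ and $H_n$ are average covariances of indicators of half-lines. Moving one half-line changes such an average by at most the $\bar F_n$-measure of the difference. Hence, uniformly,

$$|H_n(x,y)-h_n(s,t)|\leqq|F(x)-s|+|F(y)-t|+o(1).$$

This gives $h\in\mathscr H$, and (N2) follows by restricting $(s,t)$ to finite grids.

A *tolerance sequence* $a$ has $a_0=0$ and $1\leqq a_m\leqq\infty$ for $m\geqq1$. It need not be monotone. Let $\mathscr C_n(a)$ consist of all $(F_1,\dots,F_n,F,h)$ with $F$ continuous, $h\in\mathscr H$, and

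(N3) $$m\|\bar F_m-F\|\leqq a_m,\qquad m\|H_m-h\circ F\|\leqq a_m,\qquad1\leqq m\leqq n.$$

The minimax risk of estimators based on $X_1,\dots,X_n$ is

(N4) $$R_n(a)=\inf_{\hat h}\ \sup_{\mathscr C_n(a)}E\|\hat h-h\|.$$

An integer interval $(l,m]$, $0\leqq l<m\leqq n$, is an *$r$-block* if

(N5) $$a_l^2+a_m^2\leqq r(m-l).$$

Let $N(r)$ be the largest number of disjoint $r$-blocks. Reading negative powers of 0 as $\infty$, put

(N6) $$\Delta_n(a)=1\wedge\inf\Big\{\frac rp+N(r)^{-1/(2p)}:\ r>0,\ p=1,2,\dots\Big\}.$$

The lower bounds use one family of examples. Let $\tau(t)=\min(t,1-t)$. For signs $\xi_i$ and $0\leqq\rho\leqq1$ define, on $[0,1]$,

(N7) $$F_i(t)=t+\rho\xi_i\tau(t),\qquad F(t)=t,\qquad h^\rho(s,t)=s\wedge t-st-\rho^2\tau(s)\tau(t).$$

The function $h^\rho$ lies in $\mathscr H$, being $H_2$ for $\xi=(1,-1)$. Direct calculation gives

$$m\|\bar F_m-F\|\leqq\rho|S_m|,\qquad m\|H_m-h^\rho\circ F\|\leqq\rho|S_m|,\qquad\|h^\rho-h^0\|=\rho^2/4.\tag{2}$$

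If $\xi$ is drawn from a density $\Phi$, then $(X_1,\dots,X_n)$ has Lebesgue density $T_\rho\Phi(\zeta)$, where $\zeta_i=\operatorname{sign}(\frac12-x_i)$.

## 3. Main theorems.

We first construct the estimators, and then the prior which shows that they cannot be improved.

LEMMA 1.4. *Let $k\geqq1$, and let $I_0,\dots,I_{2k}$ be disjoint nonempty sets of indices with $|I_0|\geqq k$. There are $\mathscr H$-valued estimators $\hat h$ and $\tilde h$, whose definitions involve only these sets, with the following property. Suppose that $F$ is continuous, $h\in\mathscr H$, and*

$$|I_j|\,\|F_{I_j}-F\|^2\leqq r,\qquad\|H_{I_j}-h\circ F\|\leqq\eta,\qquad0\leqq j\leqq2k.\tag{3}$$

*Then*

(a) $E\|\hat h-h\|\leqq C(\eta+r+k^{-1/2})$;

(b) *if all $|I_j|\geqq k$, then $E\|\tilde h-h\|\leqq C(\eta+r/p+k^{-1/(16p)})$ for every integer $p\geqq1$.*

PROOF. For an integer $g$ to be chosen, let $x_l=\inf\{x:\hat F_{I_0}(x)\geqq l/g\}$, $1\leqq l\leqq g$, and $x_0=x_1$. By the continuity of $F$ and Lemma 1.1,

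$$|F(x_l)-l/g|\leqq\|\hat F_{I_0}-F\|\quad(l\geqq1),\qquad E\|\hat F_{I_0}-F\|\leqq(4+r^{1/2})k^{-1/2}.$$

Suppose that $\hat H$ estimates $h\circ F$ on this grid with maximum error $D$. Form the step function $\hat H(x_{\lceil gs\rceil},x_{\lceil gt\rceil})$, and replace it by a nearest point of a fixed finite $k^{-1}$-net of $\mathscr H$. The result differs from $h$ by at most

$$1\wedge\big(2D+4/g+4\|\hat F_{I_0}-F\|+1/k\big).\tag{4}$$

It remains to construct $\hat H$ and to bound $D$. We condition on the grid.

For $1\leqq j\leqq k$ define the independent processes

$$Y_j=\big(|I_{2j-1}|^{-1}+|I_{2j}|^{-1}\big)^{-1/2}\big(\hat F_{I_{2j-1}}-\hat F_{I_{2j}}\big)=\theta_j+V_j.$$

Here $\theta_j=EY_j$ satisfies $\|\theta_j\|\leqq2r^{1/2}$. Also $V_j=\sum w_i\chi_i$, the sum being over $I_{2j-1}\cup I_{2j}$, with $\sum w_i^2=1$. The covariance of $V_j$ is a convex combination of $H_{I_{2j-1}}$ and $H_{I_{2j}}$, and so is within $\eta$ of $h\circ F$. In case (b), $|w_i|\leqq k^{-1/2}$.

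(a) Take $g=k$ and $\hat H(x,y)=k^{-1}\sum Y_j(x)Y_j(y)$. The products of the $\theta_j$ contribute at most $4r$. For the mixed products apply Lemma 1.1 to the vectors $v_i=(w_i\theta_j(x_l))_{l\leqq g}$. Their expected contribution is at most

$$C(rk^{-1}\log2k)^{1/2}\leqq C(r+k^{-1/2}).$$

Finally, write $\sum_jV_j(x)V_j(y)=\sum c_{ii'}\chi_i(x)\chi_{i'}(y)$, where $\sum c_{ii'}^2=k$. The off-diagonal part is four times the average, over all sets $J$ of indices, of the sum restricted to $i\in J$, $i'\notin J$. For fixed $J$, apply Lemma 1.1 first in $x$ and then in $y$. This bounds the expected supremum of the restricted sum by

$$16E\Big|\sum_{i\in J,\,i'\notin J}c_{ii'}\varepsilon_i\varepsilon_{i'}\Big|\leqq16k^{1/2}.$$

On the diagonal,

$$\chi_i(x)\chi_i(y)-E\chi_i(x)\chi_i(y)=\chi_i(x\wedge y)-F_i(y)\chi_i(x)-F_i(x)\chi_i(y).$$

The two inequalities of Lemma 1.1 bound the expected supremum of the centered diagonal part by $20k^{1/2}$. Thus $ED\leqq C(\eta+r+k^{-1/2})$, and (a) follows from (4).

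(b) Take $g=\lceil k^{1/16}\rceil$. By polarization it is enough to estimate the variances assigned by $h\circ F$ to the sequences $Y_j(x_l)$ and $Y_j(x_{l'})-Y_j(x_l)$, $l<l'$. There are at most $4k^{1/8}$ such sequences. Let $y_1,\dots,y_k$ be one of them, and let $\sigma^2$ be the variance assigned to it. Its means $\mu_j$ and variances $\sigma_j^2$ satisfy

$$\mu_j^2\leqq16r,\qquad\sigma_j^2\leqq\tfrac14,\qquad|\sigma_j^2-\sigma^2|\leqq4\eta.$$

Let $G$ be an independent standard normal variable, and put $\gamma_p=EG^{2p}\geqq(p/e)^p$. Define the real polynomials

$$Q_p(v)=\frac1{k\gamma_p}\sum_jE_G\big(y_j+\sqrt{-v}\,G\big)^{2p},\qquad Q_p^0(v)=\frac1{k\gamma_p}\sum_jE\Big(\mu_j+\sqrt{\sigma_j^2-v}\,G\Big)^{2p}.$$

If the $y_j$ were normal, $Q_p^0$ would be the expectation of $Q_p$. We claim that, for an absolute $C_1\geqq2$,

$$E\sup_{0\leqq v\leqq1}|Q_p(v)-Q_p^0(v)|\leqq C_1^pe^rk^{-1/2}.\tag{5}$$

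Each $y_j-\mu_j$ is a sum of independent centered indicators with weights $w_i$. By Hoeffding's lemma, $y_j$ has $L^{4p}$ norm at most $C(p+r)^{1/2}$. This remains true if some summands are replaced by normal variables of the same variance.

Make these replacements one at a time, as in Lindeberg's method. By Taylor's formula and the Schwarz inequality, the replacement at $i$ changes the moment of order $q\leqq2p$ by at most $C^q(p+r)^{q/2}|w_i|^3$. Since $\sum|w_i|^3\leqq k^{-1/2}$ and the $y_j$ are independent,

$$E\Big|\frac1k\sum_j\big(y_j^q-E(\mu_j+\sigma_jG)^q\big)\Big|\leqq C^q(p+r)^{q/2}k^{-1/2}.$$

Expand $Q_p$ by the binomial theorem, and use $\gamma_l\leqq(2p)^l$ for $l\leqq p$. The left side of (5) is then at most $C^p(1+r/p)^pk^{-1/2}$, which proves (5).

Put $b=1/(8+8\log C_1)$. Assertion (b) is trivial unless $p\leqq b\log k$ and $r\leqq b\log k$, because the loss is at most 1. So assume these inequalities, and define

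$$\tilde\sigma^2=\min\Big\{v+\big(Q_q(v)+k^{-1/8}\big)_+^{1/q}:\ 0\leqq v\leqq1,\ 1\leqq q\leqq b\log k\Big\}.$$

By (5) and Markov's inequality, outside an event of probability at most $8k^{-1/8}$ we have $|Q_q-Q_q^0|\leqq k^{-1/8}$ on $[0,1]$, for all these $q$ and all the sequences. We work off this event.

Let $v_0=\min\sigma_j^2$. For $v\leqq v_0$ we have $Q_q^0(v)\geqq(v_0-v)^q$, so $\tilde\sigma^2\geqq v_0$. On the other hand, Minkowski's inequality gives

$$Q_p^0(v_0)^{1/(2p)}\leqq(16er/p)^{1/2}+(8\eta)^{1/2}.$$

Taking $q=p$ and $v=v_0$, we obtain $\tilde\sigma^2\leqq v_0+C(\eta+r/p+k^{-1/(8p)})$. Hence $D\leqq C(\eta+r/p+k^{-1/(8p)})$, and (b) follows from (4).

LEMMA 1.5. *There is an absolute constant $\kappa\in(0,\frac12]$ with the following property. Let $\delta=\Delta_n(a)/2$ and $\rho^2=\kappa\delta$. Then there is a density $\Phi$ on $\{-1,1\}^n$, with $\|T_\rho\Phi\|_2^2\leqq2$, which vanishes unless $\rho|S_m|\leqq a_m$ for all $m\leqq n$.*

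PROOF. We make the walk return to zero at the times where the tolerance is tightest, and confine it near those times by Lemma 1.2. Since $N(r)\leqq\min(n,rn)$, we have $0<\delta\leqq\frac12$. Taking $r=q\delta$ in (N6) gives

$$N(q\delta)\leqq\delta^{-2q},\qquad q=1,2,\dots.\tag{6}$$

*Knots.* Examine the indices $0,\dots,n$ in order of increasing $a_m$. Accept $m$ if $a_m^2\leqq\delta|m-u|/2$ for every $u$ already accepted. The first index accepted is 0. Two neighboring accepted indices bound a $\delta$-block, so at most $\delta^{-2}+1$ are accepted. Every $m$ lies within $2a_m^2/\delta$ of an accepted index.

Round the accepted indices down to even numbers, and call the results *knots*. Since $a_m\geqq1$, the distance $d(m)$ to the nearest knot satisfies

$$d(m)\leqq4a_m^2/\delta,\qquad1\leqq m\leqq n.\tag{7}$$

*Cells.* Let $(u,v]$ be the interval between two consecutive knots, and let $L=v-u$. Let $J\geqq0$ be the largest integer with $2^J-1\leqq L/4$. The first $2^J-1$ coordinates of the interval form a *side*, and so do the last $2^J-1$. The rest form the *center*, of even length $L'\geqq L/2$. The coordinates after the last knot form one more side. There are at most $3\delta^{-2}$ sides.

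Number the coordinates of a side $\ell=1,2,\dots$, going away from its knot. Let $m(\ell)$ be the time at distance $\ell$ from the knot in that direction, so that $d(m(\ell))=\ell$. If $S$ vanishes at the knot, $|S_{m(\ell)}|$ is the absolute value of the sum of the first $\ell$ coordinates of the side.

*Cell* $j$ of the side consists of the coordinates with $2^j\leqq\ell<2^{j+1}$. Put $q_j=1$ for the last cell of the side. For the other cells put

$$q_j=\Big\lceil\min_{\ell\text{ in cell }j}\frac{4a_{m(\ell)}^2}{\delta2^j}\Big\rceil\leqq\infty.$$

In both cases (7) gives

$$q_j2^j\leqq8a_{m(\ell)}^2/\delta\qquad\text{for }\ell\text{ in cell }j.\tag{8}$$

Fix an integer $q\geqq1$. A cell with $q_j=q$, other than a last cell, has a time $m$ with $a_m^2\leqq q\delta2^j/4$. For two such cells $i\leqq j-2$ of one side, these times are at least $2^{j-1}$ apart, so they bound a $q\delta$-block. A side with $t$ such cells therefore supplies at least $t/2-1$ disjoint $q\delta$-blocks. Blocks from different sides are disjoint. By (6), the total number of cells with $q_j=q$, last cells included, is at most $2\delta^{-2q}+9\delta^{-2}\leqq11\delta^{-2q}$.

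On each side put $p_i=\min_{j\geqq i}(q_j+j-i)$, which is finite. Summing over all cells of all sides, and using $\rho\leqq\frac12$,

$$\sum\rho^{4p_i}\leqq2\sum\rho^{4q_j}\leqq22\sum_{q\geqq1}\kappa^{2q}\leqq C\kappa^2.\tag{9}$$

*The density.* Make the cells independent, and give cell $i$ the density $\phi_i$ of Lemma 1.2 with $p=p_i$. For $\ell$ in cell $j$, the sum of the first $\ell$ coordinates of the side is in absolute value at most

$$4\sum_{i\leqq j}\big((q_j+j-i)2^i\big)^{1/2}\leqq C(q_j2^j)^{1/2}.\tag{10}$$

Let $S'$ be the sum over the two sides of an interval $(u,v]$. It is even, and $|S'|\leqq L'$. Since last cells have $q_j=1$, (10) also gives $|S'|\leqq C(L')^{1/2}$. Given all the sides, make the centers independent, with the densities $\psi_{-S'}$ of Lemma 1.3. This defines $\Phi$.

Under $\Phi$ the walk vanishes at every knot. By (8) and (10), $S_m^2\leqq Ca_m^2/\delta$ at the times $m(\ell)$. At the other interior times of $(u,v]$ we have $S_m^2\leqq CL$ and $d(m)\geqq2^J>L/8$, so (7) gives the same bound. Thus $\rho|S_m|\leqq a_m$ for all $m$, if $\kappa$ is small.

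*The norm.* Write $T=T_\rho$. The density $\Phi$ factors over the intervals between knots and the final side. The factor for one interval is $\phi\psi_{-S'}$, where $\phi$ is the product of its cell densities. If $S''$ is the sum over its center, then

$$T(\phi\psi_{-S'})=T\phi-\frac\rho{L'}\,T(\phi S')\,S''+T(\phi\lambda_{-S'}).\tag{11}$$

The three terms are orthogonal, since their degrees in the central coordinates are 0, 1 and at least 2.

Let $S^{(i)}$ be the sum over a cell $i$ of either side, and let $L_i$ be its length. Then

$$T(\phi S')=\sum_iT(\phi_iS^{(i)})\prod_{l\neq i}T\phi_l.$$

The $i$th term is odd in cell $i$ and even in the other cells, so these terms are orthogonal. As $\phi_iS^{(i)}$ has mean zero and $\phi_i\leqq2$, we have $\|T(\phi_iS^{(i)})\|_2^2\leqq4\rho^2L_i$. Moreover $\|T\phi_i\|_2\geqq1$ and $\sum L_i\leqq L'$. The middle term of (11) therefore has squared norm at most $4\rho^4\|T\phi\|_2^2$.

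By the positivity of $T$ and Minkowski's inequality, the last term of (11) has norm at most

$$\|T\phi\|_2\max_s\|T\lambda_s\|_2\leqq C\rho^2\|T\phi\|_2.$$

Hence (11) has squared norm at most $(1+C\rho^4)\|T\phi\|_2^2$. There are at most $\delta^{-2}$ intervals, so Lemma 1.2 and (9) give

$$\log\|T\Phi\|_2^2\leqq C\rho^4\delta^{-2}+\sum\rho^{4p_i}\leqq C\kappa^2.$$

This is at most $\log2$ for small $\kappa$.

THEOREM 1.1. *There are absolute constants $c,C>0$ such that, for every $n$ and every tolerance sequence $a$,*

$$c\,\Delta_n(a)\leqq R_n(a)\leqq C\,\Delta_n(a).$$

PROOF. Take $\rho$ and $\Phi$ from Lemma 1.5. By (2), the model (N7) lies in $\mathscr C_n(a)$ whenever $\Phi(\xi)>0$. So does the model of independent uniform variables, whose covariance is $h^0$. The total variation distance between the uniform model and the $\Phi$-mixture is at most $\frac12\|T_\rho\Phi-1\|_2\leqq\frac12$. For any estimator, the risk under the uniform model plus the $\Phi$-average risk is therefore at least $\frac12\|h^\rho-h^0\|$. Hence $R_n(a)\geqq\rho^2/16=\kappa\Delta_n(a)/32$.

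For the upper bound fix $r$ and $p$, and take $N=N(r)$ disjoint $r$-blocks. Since $R_n(a)\leqq1$, we may suppose $N\geqq3$. By (N5), the smallest interval containing several disjoint $r$-blocks is again an $r$-block, so successive blocks may be merged. By (N3), every $r$-block $I=(l,m]$ satisfies

$$|I|\,\|F_I-F\|^2\leqq2r,\qquad\|H_I-h\circ F\|\leqq\frac{a_l+a_m}{|I|}\leqq\min\big(r,(2r/|I|)^{1/2}\big).$$

If $p<16$, take $k=\lfloor N/3\rfloor$ and merge the first $k$ blocks into $I_0$. Lemma 1.4(a) gives

$$R_n(a)\leqq C(r+N^{-1/2})\leqq C(r/p+N^{-1/(2p)}).$$

If $p\geqq16$, take $k=\lfloor(N/3)^{1/2}\rfloor$, and form $2k+1$ blocks by merging $k$ at a time. Apply Lemma 1.4(b) with $\lfloor p/16\rfloor$ in place of $p$, and with $\eta=(2r/k)^{1/2}\leqq r/p+p/k$. This gives

$$R_n(a)\leqq C(r/p+p/k+k^{-1/p}).$$

The term $p/k$ may be dropped. It is at most $k^{-1/p}$ if $p\leqq k^{1/2}$, and otherwise $k^{-1/p}\geqq c$. Since $k^{-1/p}\leqq CN^{-1/(2p)}$, the proof is complete.

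The models used in the lower bound can be continued by alternating signs. They are thus initial segments of sequences that satisfy Assumptions A and B.

COROLLARY 1.1. *Let $a_m=m^\gamma$ for $m\geqq1$. As $n\to\infty$, with constants depending only on $\gamma$,*

$$R_n(a)\asymp\begin{cases}n^{-(1-2\gamma)/3},&0\leqq\gamma<\frac12,\\[2pt] \log\log\log n/\log\log n,&\gamma=\frac12,\\[2pt]1,&\gamma>\frac12.\end{cases}$$

PROOF. Put $\Lambda=\sum_1^na_i^{-2}$. Every $r$-block $I$ has $r\sum_Ia_i^{-2}\geqq1$, so $N(r)\leqq r\Lambda$. With $x=r/p$, the expression in (N6) is at least

$$x+c(x\Lambda)^{-1/(2p)}.\tag{12}$$

Whether $x\Lambda\leqq1$ or not, this is at least $c\Lambda^{-1/3}$. That gives the lower bounds for $\gamma\neq\frac12$. For the upper bound when $\gamma<\frac12$, take $p=1$, $r=n^{-(1-2\gamma)/3}$, and blocks of length $\lceil2n^{2\gamma}/r\rceil$.

Let $\gamma=\frac12$. There are no $r$-blocks with $r<1$, so only $1/p\leqq x\leqq1$ matters in (12). Also $\Lambda\leqq1+\log n$, and the intervals $(2^j,2^{j+1}]$ are 3-blocks. Hence, with $\lambda=\log\log n$,

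$$\Delta_n(a)\asymp\inf_p\big(p^{-1}+e^{-\lambda/(2p)}\big).$$

The choice $p=\lfloor\lambda/(2\log\lambda)\rfloor$ gives $O(\lambda^{-1}\log\lambda)$. Conversely, either $p\leqq\lambda/\log\lambda$ or $e^{-\lambda/(2p)}\geqq\lambda^{-1/2}$. The result follows.

For $\gamma=\frac12$ the growing degree used in Lemma 1.4(b) is needed. Give the dyadic intervals of coordinates independent densities from Lemma 1.2, with a common $p$. Then $S_m^2\leqq Cpm$, so (N7) lies in $\mathscr C_n(a)$ for $\rho^2=c/p$. Under this mixture any $2p$ of the $X_i$ are independent and uniform. Consequently an estimator of $h(\frac12,\frac12)$ which is a sum of bounded functions of at most $2p$ observations has maximum bias at least $c/p$, whatever $n$ is. This applies to every quadratic form in the indicators $1\{X_i\leqq\frac12\}$, and so to batch means.

We now drop every condition on the speed of convergence of $H_n$. Let $\mathscr R(a)$ be the class of regular sequences with $m\|\bar F_m-F\|=O(a_m)$, the implied constant being unknown. Put

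$$\omega_j=\min\{a_m^2/m:2^j\leqq m<2^{j+1}\}.$$

THEOREM 1.2. *For any tolerance sequence $a$ the following are equivalent.*

(i) *There are estimators $\hat h_n(X_1,\dots,X_n)$ such that $\|\hat h_n-h\|\to_p0$ for every sequence in $\mathscr R(a)$.*

(ii) *Simple symmetric random walk satisfies $\sup_{m\geqq1}|S_m|/a_m=\infty$ with probability 1.*

(iii) *$\sum_j\exp(-K\omega_j)=\infty$ for every $K>0$.*

PROOF. Suppose that (ii) fails. By the zero-one law, $S_m=O(a_m)$ almost surely, and also $S_m/m\to0$. By (2), for almost every $\xi$ the model (N7) with $\rho=1$ belongs to $\mathscr R(a)$ and has covariance $h^1$. The mixture of these models is the law of independent uniform variables. If (i) held, bounded convergence would give $\hat h_n\to_ph^1$ under this law. But (i) also requires $\hat h_n\to_ph^0$ under it. So (i) implies (ii).

Next,

$$P\Big[\max_{m<2^{j+1}}S_m^2>4K\omega_j2^j\Big]\leqq2e^{-K\omega_j},$$

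and $\omega_j2^j\leqq a_m^2$ for $2^j\leqq m<2^{j+1}$. By the Borel–Cantelli lemma, (ii) implies (iii).

Assume (iii), and let $M(r)$ be the number of $j$ with $\omega_j\leqq r$. For each integer $\nu\geqq3$ there is an integer $r_\nu\geqq1$ with $M(r_\nu)>e^{\nu r_\nu}$. Otherwise the series would converge for $K=2\nu$.

Put $k=\lfloor e^{\nu r_\nu}/9\rfloor$. Among the $j$ with $\omega_j\leqq r_\nu$ we can choose $2k+2$ which are at least $k$ and differ pairwise by at least 2. They yield indices $m_0,\dots,m_{2k+1}$ with

$$m_0\geqq2^k,\qquad m_{i+1}\geqq2m_i,\qquad a_{m_i}^2\leqq r_\nu m_i.$$

Let $I_i=(m_i,m_{i+1}]$. If $m\|\bar F_m-F\|\leqq Da_m$ for all $m$, then (3) holds with

$$r=8D^2r_\nu,\qquad\eta=3\sup_{m\geqq2^k}\|H_m-h\circ F\|.$$

Lemma 1.4(b), with $p=\lceil\nu^{1/2}\rceil r_\nu$, shows that the risk of $\tilde h$ tends to 0 as $\nu\to\infty$. At sample size $n$, use the largest $\nu\leqq n$ whose sets lie in $\{1,\dots,n\}$. This proves (i).

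One estimator serves for all rates below that of the iterated logarithm. For $n\geqq16$ let $\tilde h_n$ be the estimator of Lemma 1.4(b) with

$$k=\lfloor(\log_2n-1)/3\rfloor,\qquad I_j=(2^{k+j},2^{k+j+1}],\qquad0\leqq j\leqq2k.$$

COROLLARY 1.2. *For every regular sequence with*

$$\|\bar F_n-F\|=o\big((\log\log n/n)^{1/2}\big)$$

*we have $E\|\tilde h_n-h\|\to0$. If $o$ is replaced by $O$, no estimator is consistent for all such sequences.*

PROOF. Condition (3) holds with $\eta\to0$ and $r=o(\log k)$. In Lemma 1.4(b) choose $p$ with $r=o(p)$ and $p=o(\log k)$. This is allowed because the estimator does not depend on $p$. The second assertion follows from Theorem 1.2 and the law of the iterated logarithm.

We return finally to (1). For $h\in\mathscr H$ let $Z_h$ be the continuous centered Gaussian process with covariance $h$, and let $z_\beta(h)$ be the $\beta$-quantile of $\|Z_h\|$.

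THEOREM 1.3. *Let Assumptions A and B hold, with $h$ not identically zero, and let $0<\beta<1$. Then $z_\beta(\tilde h_n)\to_pz_\beta(h)$, and*

$$P\big[n^{1/2}\|\hat F_n-F\|\leqq z_\beta(\tilde h_n)\big]\to\beta,\qquad P\big[\|L_n^*\|\leqq z_\beta(\tilde h_n)\big]\to\beta.$$

*The limit $z_\beta(h)$ does not exceed Kolmogorov's critical value.*

PROOF. On $\mathscr H$ we have $E(Z_h(t)-Z_h(s))^4\leqq12(t-s)^2$. The laws of the $Z_h$ are therefore tight in $C[0,1]$, and depend continuously on $h$.

The distribution function of the norm of a centered Gaussian element of $C[0,1]$ is positive and log-concave on $(0,\infty)$ [2]. When $h\neq0$ it vanishes at 0, and it tends to 1 without reaching it. Hence it is continuous and strictly increasing on $[0,\infty)$, and $z_\beta$ is continuous at $h$.

Assumptions A and B imply the hypothesis of Corollary 1.2, so $z_\beta(\tilde h_n)\to_pz_\beta(h)$. The remaining assertions follow from (1) and Slutsky's theorem.
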